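# On the cones of semicontinuity in vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone of semicontinuity of a vector-valued mapping consists of the weights whose weighted sums are lower semicontinuous. We ask which convex cones arise in this way on compact admissible sets. For mappings that are bounded below, we give a complete answer when the weights form a normal cone in a separable Banach space. In finite dimensions it says that the cone must be closed in the relative interior of each face of the weight cone. Without a lower bound, we give complete answers for three criteria and for bands of measures on the circle. In the latter case the proof rests on a form of Fatou's lemma that needs no minorant. On compact metrizable sets, a cone of semicontinuity is always of type $F_{\sigma\delta}$ for finitely many criteria, and can be non-Borel for infinitely many.

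## 1. Introduction

Our aim is to determine when the lower semicontinuity of some weighted sums of a vector objective forces the lower semicontinuity of others. Let $f:X_\partial\to Y=V^*$ be a mapping and $K\subset V$ a cone of weights. In their study of scalarization, Kogut, Manzo and Nechay [7] introduced the cone
$$K_f=\{\lambda\in K:\ f_\lambda=\langle f(\cdot),\lambda\rangle\ \text{is lower semicontinuous on }X_\partial\}.\tag{1.1}$$
It contains the weights to which the direct method applies. They showed that $K_f$ can be trivial for an unbounded mapping that is lower semicontinuous in their weakened sense. They conjectured that this cannot happen if the image is bounded.

The conjecture fails for an elementary reason (Example 1), but it leads to a wider question: *which cones have the form (1.1)?* If $f$ is norm bounded, then $K_f$ is closed, because uniform limits preserve lower semicontinuity. For unbounded mappings the answer depends on the facial structure of the cones and on the metrizability of $X_\partial$.

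We obtain three descriptions, all for compact admissible sets.

1. Let $V$ be separable and $K$ normal. The cones of mappings that are bounded below are the fixed points of an explicit envelope operation (Theorem 1). All of them are realized on a Hilbert ball, within the class of mappings considered in [7].
2. For three criteria and arbitrary mappings, there is exactly one obstruction, which is of Baire category type. Metrizability adds exactly one more (Theorem 2).
3. For criteria indexed by the circle and arbitrary mappings, a band of measures is a cone of semicontinuity if and only if it is determined by its null sets (Theorem 3).

We do not obtain a full description for four or more criteria if the lower bound is dropped or metrizability is required.

We know of no earlier treatment of this inverse problem. The semicontinuity of weighted sums usually appears as a hypothesis; see, for instance, [2]. The closest results come from other subjects. Our envelope is a one-sided variant of the (I)-envelope of Fonf and Lindenstrauss [1] and Kalenda [4], which is associated with norm-bounded sequences of functionals. Theorem 2 is a convex counterpart of the Hahn–Sierpiński theorem on sets of convergence (see [5]), and uses its covering idea. Theorem 3 extends Lyons' theorem that Rajchman measures are determined by their null sets [9]. For bounded sequences, that phenomenon is understood through convexity arguments and Mokobodzki's theorem on bands; see [6]. Here the sequences need not be bounded from either side.

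## 2. Notation and Preliminaries

Let $V$ be a separable real Banach space, and let $Y=V^*$ carry the weak-$*$ topology $\tau$. Let $K\subset V$ be a closed convex cone containing two linearly independent vectors. The ordering cone is $\Lambda=K^*$, which we assume to be pointed.

We also assume that $K$ is *normal*: there is $\gamma$ such that $\|u\|\le\gamma\|u+v\|$ for all $u,v\in K$. By Krein's theorem, this is equivalent to $Y=\Lambda-\Lambda$. It holds for the natural cone of $L^p$ and for every closed pointed cone in finite dimensions. All cones contain $0$, and we put $K_\varepsilon=\{\lambda\in K:\|\lambda\|\le\varepsilon\}$.

The admissible set $(X_\partial,\sigma)$ is always a non-empty compact Hausdorff space. A *Hilbert ball* is the closed unit ball of a possibly non-separable Hilbert space, with the weak topology. A mapping $f$ is *bounded below* if $f(X_\partial)\subset b+\Lambda$ for some $b\in Y$.

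Let $L(f,x)$ be the set of $\tau$-cluster points of sequences $f(x_k)$ with $x_k\to x$ in $X_\partial$. As in Example 6 of [7], only cluster points in $Y$ are counted. We write $\operatorname{Min}S$ for the set of $\Lambda$-minimal points of $S$, and $\operatorname{Inf}f=\operatorname{Min}\operatorname{cl}_\tau f(X_\partial)$.

**Definition 1** (see [7]). A mapping $f$ is *$(\Lambda,\sigma\times\tau)$-lower semicontinuous* if, at every $x$, we have $f(x)\in L(f,x)\cap\operatorname{Inf}f$ when this set is non-empty, and $f(x)\in\operatorname{Min}\operatorname{cl}_\tau L(f,x)$ otherwise.

*Example 1.* Let $X_\partial=[0,1]$ and $K=\Lambda=\mathbb R^2_+$. Let $f$ take only the values $(0,3)$, $(1,1)$, $(3,0)$, each on a dense set. These values are incomparable, so $L(f,x)=\operatorname{Inf}f=f(X_\partial)$ and Definition 1 is satisfied. A weighted sum is lower semicontinuous only if it is constant, that is, only if $3\lambda_2=\lambda_1+\lambda_2=3\lambda_1$. Thus $K_f=\{0\}$, contrary to the conjecture in [7].

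The following notion allows us to eliminate the admissible set from the problem.

**Definition 2.** A *test* consists of an element $y\in Y$ and a sequence $\{y_k\}\subset Y$. A weight $\lambda\in K$ *passes* the test if
$$\liminf_{k\to\infty}\langle y_k,\lambda\rangle\ge\langle y,\lambda\rangle .$$
The test is *positive* if $y$ and all $y_k$ belong to $\Lambda$.

Although $X_\partial$ may have few convergent sequences, tests detect every failure of semicontinuity. The argument is a one-sided form of a compactness argument of Grothendieck [3].

**Lemma 1.** *For every $f:X_\partial\to Y$ and $z\in K\setminus K_f$, there is a test made of values of $f$ which is passed by all of $K_f$ and failed by $z$.*

*Proof.* There are $x_0$ and $\eta>0$ such that every neighbourhood of $x_0$ meets $\{f_z\le f_z(x_0)-\eta\}$. Let $\{c_j\}$ be dense in $K_f$. Choose decreasing closed neighbourhoods $U_k$ of $x_0$ on which $f_{c_j}\ge f_{c_j}(x_0)-1/k$ for $j\le k$. By density,
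$$f_c(x)\ge f_c(x_0)\qquad\text{for all }x\in\textstyle\bigcap_kU_k,\ c\in K_f.\tag{2.1}$$
Take $x_k\in U_k$ with $f_z(x_k)\le f_z(x_0)-\eta$, and put $y=f(x_0)$, $y_k=f(x_k)$. Then $z$ fails.

If some $c\in K_f$ failed, then for some $\delta>0$ the closed set $\{f_c\le f_c(x_0)-\delta\}$ would meet every $U_k$. By compactness it would meet their intersection, contradicting (2.1). ∎

**Lemma 2.** *Let $C$ be the set of weights passing a family of tests $(y^i,\{y^i_k\})$, $i\in I$. Suppose that, for all but at most one $i$, the functionals $y^i,y^i_k$ are non-negative on $C$. Then $C=K_f$ for a mapping on the unit ball of $\ell^2(I)$. In particular, the interval $[-1,1]$ suffices for a single test.*

*Proof.* Put $t_k=1-1/(k+4)$ for $k\ge0$. Define $\varphi_i:[-1,1]\to Y$ by
$$\varphi_i=0\ \text{ on }[-1,t_0],\qquad \varphi_i(t_k)=y_k^i\quad(k\ge1),\qquad \varphi_i(1)=y^i,$$
and by affine interpolation on each $[t_k,t_{k+1}]$. The function $\langle\varphi_i(\cdot),\lambda\rangle$ is lower semicontinuous exactly when $\lambda$ passes the $i$-th test. Set
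$$f(x)=\sum_{i\in I}\varphi_i(x_i).\tag{2.2}$$
At most one coordinate of a point of the ball exceeds $t_0=3/4$, so at most one term is non-zero.

Restriction to the coordinate axes gives $K_f\subset C$. For $\lambda\in C$, the function $f_\lambda$ is a sum of lower semicontinuous functions, all but at most one of which are non-negative. Hence $\lambda\in K_f$. ∎

**Lemma 3.** *Let $\dim V<\infty$, let $P$ be a face of a closed convex cone $K'\subset V$, and let $z\in P$. There are $p_k\in Y$, non-negative on $K'$, such that $\langle p_k,z\rangle\to0$ and $p_k\to+\infty$ uniformly on compact subsets of $K'\setminus P$.*

*Proof.* Let $Z_k$ be the convex hull of $\{\lambda\in K':\|\lambda\|\le k,\ \operatorname{dist}(\lambda,P)\ge1/k\}$. If it is empty, take $p_k=0$. Otherwise it is compact. Since $P$ is a face, $z$ does not belong to the closed convex set $k^{-2}Z_k+K'$. Strict separation gives $p_k$, non-negative on $K'$, with $\langle p_k,z\rangle<k^{-2}\min_{Z_k}p_k$. Normalize this minimum to be $k$. ∎

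## 3. Cones of semicontinuity of mappings that are bounded below

Suppose that $f(X_\partial)\subset\Lambda$. If $c_j\in K_f$, $c_j\to z$ and $z-c_j\in K$, then $f_z=\sup_jf_{c_j}$, and so $z\in K_f$. Thus $K_f$ is closed under limits from below. In infinite dimensions this property is not sufficient (see Example 6), and it has to be strengthened as follows.

**Definition 3.** The *lower envelope* $\operatorname{env}C$ of a convex cone $C\subset K$ is the set of $z\in K$ with the following property. For every $\varepsilon>0$ and every increasing sequence of convex cones $C_n$ with union $C$, there is $n$ such that
$$z\in\operatorname{cl}(C_n+K_\varepsilon).$$

Clearly $C\subset\operatorname{env}C\subset\operatorname{cl}C$. We can now state the main result of this section.

**Theorem 1.** *Let $V$ be separable and $K$ normal, as in Section 2. For a convex cone $C\subset K$ the following are equivalent:*

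*(i) $C=K_f$ for a mapping that is bounded below on a compact Hausdorff space;*

*(ii) $C$ is the set of weights passing some family of positive tests;*

*(iii) $C=\operatorname{env}C$;*

*(iv) $C=K_f$ for a $(\Lambda,\sigma\times\tau)$-lower semicontinuous mapping from a Hilbert ball into $\Lambda$.*

*Remark 1.* Consequently, Definition 1 places no restriction on the cones of semicontinuity of mappings that are bounded below.

*Proof.* The implication (iv)⇒(i) is trivial. After subtracting a lower bound from $f$, Lemma 1 gives (i)⇒(ii). We divide the rest into three steps.

*Step 1: (ii)⇒(iii).* Let $z\in K\setminus C$, and take a test of the family that $z$ fails. After passing to a subsequence, there are $\theta\in(0,1)$ and $\eta>0$ such that $\langle y_k-\theta y,z\rangle\le-\eta$ for all $k$. Put
$$C_n=\{c\in C:\ \langle y_k-\theta y,c\rangle\ge0\ \text{ for all }k\ge n\}.$$
These convex cones increase to $C$. Indeed, if $\langle y,c\rangle>0$ we use that $c$ passes the test, and if $\langle y,c\rangle=0$ we use that $y_k\in\Lambda$.

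On $C_n+K_\varepsilon$ the functional $y_n-\theta y$ is at least $-\varepsilon\|y\|$. Choosing $\varepsilon$ with $\varepsilon\|y\|<\eta$, we obtain $z\notin\operatorname{env}C$.

*Step 2: (iii)⇒(ii).* Let $z\in K\setminus C$. Choose $\varepsilon$ and $\{C_n\}$ such that $z\notin\operatorname{cl}(C_n+K_\varepsilon)$ for every $n$. By separation, there are $u_n\in Y$ with
$$\langle u_n,z\rangle=-1,\qquad u_n\ge0\ \text{ on }C_n,\qquad u_n\ge-1\ \text{ on }K_\varepsilon .$$

Let $B_Y$ be the closed unit ball of $Y$. Then $u_n$ belongs to the $\tau$-closed convex set $\Lambda+\varepsilon^{-1}B_Y$. Otherwise a separating vector $\lambda\in V$ would lie in $K$ and satisfy $\langle u_n,\lambda\rangle<-\|\lambda\|/\varepsilon$, which is impossible.

Choose $b_n\in\varepsilon^{-1}B_Y$ with $u_n-b_n\in\Lambda$. Since $V$ is separable, we may assume that $b_n\to b$ in $\tau$. Write $b=b'-b''$ with $b',b''\in\Lambda$, and put
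$$y=b'',\qquad y_n=u_n-b_n+b'.$$
This test is positive, and $y_n-y=u_n+(b-b_n)$. Hence all of $C$ passes it and $z$ fails it.

*Step 3: (ii)⇒(iv).* If $C=K$, take $f=0$. Otherwise we first arrange that each test has a weight $c_0\in K$ with
$$\liminf_{k\to\infty}\langle y_k,c_0\rangle>\langle y,c_0\rangle>0.\tag{3.1}$$

Suppose $C\ne\{0\}$. Fix $c_0\in C\setminus\{0\}$ and $r\in\Lambda$ with $\langle r,c_0\rangle>0$. For each $z\in K\setminus C$, take a test of the family that $z$ fails, and replace it by $(y+r,\{(1+\delta)(y_k+r)\})$. For small $\delta>0$, the weight $z$ still fails, all of $C$ still passes, and (3.1) holds. If $C=\{0\}$, apply this construction to two distinct rays of $K$ and use both families. Rays are closed, so they satisfy (iii) and hence (ii).

Define $f$ by (2.2). Then $K_f=C$ and $0\in f(X_\partial)\subset\Lambda$, so $\operatorname{Inf}f=\{0\}$. Definition 1 therefore holds wherever $f(x)=0$.

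If $f(x)\ne0$, then $x_i>3/4$ for some $i$, and near $x$ only the $i$-th term of (2.2) is present. If $x_i<1$, the mapping is continuous at $x$. If $x_i=1$, then $f(x)=y^i$. By (3.1), every other element of $\operatorname{cl}_\tau L(f,x)$ has a larger value at $c_0$ than $y^i$ has. Thus $0\notin L(f,x)$, and $y^i$ is minimal in $\operatorname{cl}_\tau L(f,x)$. ∎

**Corollary 1.** *If $\dim V<\infty$, the conditions of Theorem 1 hold if and only if $C\cap\operatorname{ri}P$ is closed in the relative interior $\operatorname{ri}P$ for every face $P$ of $K$.*

*Proof.* Let $c_j\in C\cap\operatorname{ri}P$ converge to $z\in\operatorname{ri}P$, and let $0<t<1$. Then $z-tc_j\to(1-t)z\in\operatorname{ri}P$, so $z-tc_j\in P$ for large $j$. Taking $t$ near $1$ shows that $z\in C+K_\varepsilon$ for every $\varepsilon>0$. Hence $z\in\operatorname{env}C$, which proves necessity.

Conversely, let $z\in K\setminus C$, and let $P$ be the face with $z\in\operatorname{ri}P$. By assumption $z\notin\operatorname{cl}(C\cap P)$. Choose a functional that is non-negative on $C\cap P$ and negative at $z$, and write it as $y'-y$ with $y',y\in\Lambda$. With $p_k$ from Lemma 3, the positive test $(y,\{y'+p_k\})$ is passed by $C$ and failed by $z$. ∎

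*Example 2.* Let $K=\mathbb R^2_+$. The cone $\operatorname{int}K\cup\{0\}$ arises from a mapping that is bounded below, whereas $\{\lambda_1>\lambda_2\ge0\}\cup\{0\}$ does not. However, the latter cone is defined by the single test $y=0$, $y_k=(k-1,-k-1)$. By Lemma 2, it does arise when the lower bound is dropped.

## 4. Finitely many criteria without a lower bound

In this section $\dim V<\infty$. Fix $e\in\operatorname{int}\Lambda$, and let $\Delta=\{\lambda\in K:\langle e,\lambda\rangle=1\}$. We describe a cone $C$ by its base $A=C\cap\Delta$, and regard elements of $Y$ as affine functions on $\Delta$. Our first observation needs no regularity of $f$.

**Proposition 1.** *If $X_\partial$ is compact and metrizable, then for every $f$ the set $K_f\cap\Delta$ is a countable intersection of convex $F_\sigma$ sets. In particular, $K_f$ is of type $F_{\sigma\delta}$.*

*Proof.* Let $\Delta'=\Delta\cap\operatorname{span}K_f$, and choose a basis $\lambda_1,\dots,\lambda_r\in K_f$ of this span. Each set $\{\alpha<f_{\lambda_i}\le\beta\}$ is locally closed, and hence a countable union of compact sets. So, for each $j$, we can cover $X_\partial$ by countably many non-empty compact sets $M$ on which every $f_\lambda$, $\lambda\in\Delta'$, has oscillation at most $1/j$. Fix $x_M\in M$ and put
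$$D_{j,M}=\bigcup_n\{\lambda\in\Delta':\ f_\lambda(x)\ge f_\lambda(x_M)-2/j\ \text{ whenever }\operatorname{dist}(x,M)<1/n\}.$$
This is an increasing union of compact convex sets.

If $\lambda\in K_f\cap\Delta$, the set $\{f_\lambda>f_\lambda(x_M)-2/j\}$ is open and contains $M$, so $\lambda\in D_{j,M}$. Conversely, if $\lambda$ belongs to all $D_{j,M}$, then $\liminf_{x'\to x}f_\lambda(x')\ge f_\lambda(x)-3/j$ for all $x$ and $j$. ∎

Now let $\dim V=3$. Then $Q=\operatorname{cl}A$ is a planar compact convex set. It has at most countably many edges (one-dimensional faces), and its set $\operatorname{ext}Q$ of extreme points is closed.

**Definition 4.** An endpoint $v$ of an edge $J$ of $Q$ is *shaded* if $A\cap J$ is non-empty and the end of this interval nearest to $v$ neither belongs to $A$ nor equals $v$.

**Theorem 2.** *Let $\dim V=3$, and let $C\subset K$ be a convex cone with base $A$.*

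*(a) $C=K_f$ for some mapping on a compact Hausdorff space if and only if*
$$A\ \text{is contained in an }F_\sigma\text{ set that contains no shaded point}.\tag{4.1}$$
*In this case a Hilbert ball can be used.*

*(b) $C=K_f$ for some mapping on a compact metrizable space if and only if (4.1) holds and $A$ is of type $F_{\sigma\delta}$. In this case one can use a mapping on $[-1,1]$ that is continuous except possibly at one point.*

*Proof.* The cone $\{0\}$ is given by the test $y=e$, $y_k=0$, so we assume $A\neq\emptyset$.

*Step 1: necessity.* The set $\{\lambda\in\Delta:\inf f_\lambda>-\infty\}$ is of type $F_\sigma$, and it contains $A$ by compactness of $X_\partial$. Suppose that it contains a shaded point $v$, and let $z\notin A$ be the corresponding end of $A\cap J$.

For small $t>0$ we can write $z=(1-t)a_t+tv$ with $a_t\in A$. The lower semicontinuous functions $(1-t)f_{a_t}+t\inf f_v$ lie below $f_z$ and converge to it pointwise as $t\to0$. Hence $z\in A$, a contradiction. This proves (4.1). The other condition in (b) follows from Proposition 1.

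*Step 2: combining sequences.* From now on assume (4.1). We regard a sequence $\{y_k\}$ as the test with $y=0$. Call it *admissible* if all of $A$ passes it, and say that it *excludes* the weights that fail it.

Two admissible sequences can be merged into one that excludes everything excluded by either. The same holds for countably many admissible sequences $\{y_k^j\}_k$, provided that $y_k^j\ge-1$ on $Q$. Indeed, enumerate the family $\{2^{-j}y^j_k\}$. For $\lambda\in A$ and $\varepsilon>0$, only finitely many of its terms are below $-\varepsilon$ at $\lambda$.

*Step 3: one admissible sequence excludes $\Delta\setminus(A\cup\operatorname{ext}Q)$.* The points outside $Q$ are excluded by countably many constant sequences that are non-negative on $Q$.

For an edge $J$, choose an affine $u\ge0$ on $Q$ whose zero set in $Q$ is $J$. The set $J\setminus\operatorname{cl}(A\cap J)$ is excluded by at most two sequences $\{\ell+ku\}$, where $\ell\ge0$ on $A\cap J$ and $\ell\ge-1$ on $Q$. All the sequences so far can be merged by Step 2.

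Since $\operatorname{ri}Q\subset A$, it remains to exclude the ends of intervals $A\cap J$ that lie in $\operatorname{ri}J\setminus A$. Enumerate these points as $z_j$. Let $F$ be the set from (4.1), and put
$$G=(F\cap\operatorname{ext}Q)\cup(A\setminus\operatorname{ext}Q).$$
Then $G\supset A$. Also $G$ is of type $F_\sigma$, because $A\setminus\operatorname{ext}Q$ consists of a relatively open set and countably many intervals. Write $G=\bigcup_kG_k$ with $G_k$ compact and increasing.

The endpoint of $J$ beyond $z_j$ is shaded, so $G\cap J$ lies strictly on one side of $z_j$. Since $J$ is a face, $z_j\notin\operatorname{conv}G$. For $k\ge j$, choose an affine $y_{j,k}$ that is non-negative on $G_k$ and equals $-1$ at $z_j$. At each point of $A$ only finitely many of these functions are negative. They form an admissible sequence that excludes every $z_j$, and we merge it with the previous one.

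*Step 4: sufficiency in (a).* For each $z\in\operatorname{ext}Q\setminus A$, apply Lemma 3 to the cone over $Q$ and the ray through $z$. The test $(e,\{p_k\})$ is non-negative on $C$, is passed by $C$, and is failed by $z$. Apply Lemma 2 to these tests, with the test from Step 3 as the exceptional one.

*Step 5: sufficiency in (b).* Now $\operatorname{ext}Q\setminus A$ is a countable union of $G_\delta$ sets. By Step 2 and Lemma 2, it suffices to exclude one such set $E$ by an admissible sequence that is at least $-1$ on $Q$.

Write $E=\bigcap_nO_n$ with $O_n$ decreasing and open in $Q$. Using the distance to $Q\setminus O_n$, cover $O_n$ by compact sets $S_{n,l}$ with relatively open neighbourhoods $W_{n,l}\subset O_n$, so that for fixed $n$ each point lies in only finitely many $W_{n,l}$. If $O_n=Q$, one set suffices.

For $z\in S_{n,l}\cap\operatorname{ext}Q$, Lemma 3 gives an affine function $y=p_k-1$ such that
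$$y\ge-1\ \text{ on }Q,\qquad y(z)<-\tfrac12,\qquad y\ge0\ \text{ on }Q\setminus W_{n,l}.$$
Select finitely many of these functions so that the sets $\{y<-\frac12\}$ cover the compact set $S_{n,l}\cap\operatorname{ext}Q$. Enumerate the selected functions over all $n$ and $l$, adding zeros if necessary.

A point of $A$ lies in only finitely many $O_n$, so only finitely many terms are negative there. At a point of $E$, infinitely many terms are below $-\frac12$. ∎

*Example 3.* Let $A$ be an open disc together with a subset $E$ of its boundary circle. There are no edges, so the cone over $A$ is always a cone of semicontinuity on a Hilbert ball. It arises on a compact metrizable set exactly when $E$ is of type $F_{\sigma\delta}$. Thus the Borel class in Proposition 1 is optimal.

*Example 4.* Let $S$ be a Cantor set on a circle in $\Delta$, let $S_0$ be the set of endpoints of its complementary arcs, and let $Q=\operatorname{conv}S$. Let $A$ consist of $\operatorname{ri}Q$, the set $S\setminus S_0$, and the open middle thirds of all edges. This is a convex $G_\delta$ set, and every point of $S_0$ is shaded.

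By Baire's theorem, every $F_\sigma$ set containing $S\setminus S_0$ meets $S_0$. Hence the cone over $A$ is not a cone of semicontinuity on any compact Hausdorff space. With closed middle thirds instead, it is one on $[-1,1]$.

By Theorem 2, for three criteria the type $F_{\sigma\delta}$ is all that metrizability adds. The next example shows that this fails for four criteria.

*Example 5.* Let $\Delta$ be the product of a closed disc, with boundary circle $\mathbb T$, and $[0,1]$. Choose a Borel set $S\subset\mathbb T$ that is not of type $F_{\sigma\delta}$. Every Borel set is a continuous injective image of a closed subset of the irrationals [5]. Apply this to $S$ and to its complement. We obtain a function $\psi:\mathbb T\to(0,1)$ with a $G_\delta$ graph, such that $\psi>2/3$ on $S$ and $\psi<1/3$ elsewhere.

The set $A=\operatorname{ri}\Delta\cup\operatorname{graph}\psi$ is a convex $G_\delta$ set that meets each proper face in at most one point. By Corollary 1, its cone arises on a Hilbert ball.

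Suppose that $A=\bigcap_jD_j$ with convex $F_\sigma$ sets $D_j$. If $t\in S$, every $D_j$ meets $\{t\}\times[\frac12,1]$. If $t\notin S$ this is impossible, since convexity would give $(t,\frac12)\in A$. Thus $S$ is the intersection of the projections of the sets $D_j\cap(\mathbb T\times[\frac12,1])$. These projections are of type $F_\sigma$, a contradiction. By Proposition 1, the cone over $A$ arises on no compact metrizable space.

## 5. A continuum of criteria and bands of weights

Let $T$ be a compact metric space. All measures below are finite, positive and Borel.

**Definition 5.** A convex cone $B$ of measures on $T$ is a *band* if it contains every measure dominated by one of its members, and every countable sum of its members that has finite mass. A Borel set is *$B$-null* if it is null for every member of $B$. For a family $\mathcal N$ of non-empty compact sets, $\mathcal N^\perp$ is the band of measures vanishing on all of them.

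We use the theorem of Komlós [8]: a bounded sequence in $L^1(\mu)$ has a subsequence whose arithmetic means converge almost everywhere to an integrable function.

**Lemma 4.** *Let $B$ be a band, and let $y_k\in C(T)$ satisfy*
$$\liminf_{k\to\infty}\int y_k\,d\nu\ge0\tag{5.1}$$
*for every $\nu\in B$. Then (5.1) holds for every measure $\mu$ that vanishes on all compact $B$-null sets.*

*Remark 2.* The hypothesis gives no uniform lower bound. For example, take disjoint arcs $I_k$ of a circle, and let $y_k$ equal $k$ outside $I_k$ and have minimum $-k$. Then (5.1) holds for all measures.

*Proof.* By inner regularity, every Borel set of positive $\mu$-measure carries a probability measure from $B$. Suppose that the assertion fails. After scaling and passing to a subsequence, $\int y_k\,d\mu\le-1$ for all $k$.

*Step 1.* Put $a_k=\|y_k^-\|_{L^\infty(\mu)}\ge1/\mu(T)$ and $g_k=y_k/a_k$. We may assume that $a_k\to a\in(0,\infty]$. The sequence $\{g_k\}$ satisfies (5.1) on $B$. Moreover, $g_k\ge-1$ almost everywhere and $\int g_k\,d\mu\le-1/a_k$, so it is bounded in $L^1(\mu)$.

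Passing to a subsequence, its arithmetic means converge almost everywhere to a function $g$. By Fatou's lemma, $\int g\,d\mu\le-1/a$. By Egorov's theorem, the convergence is uniform on each of an increasing sequence of Borel sets $U_j$ whose union has full $\mu$-measure.

Let $B_0$ be the convex cone of members of $B$ that are carried by some $U_j$. For $\nu\in B_0$ we have
$$0\le\liminf_{k\to\infty}\int g_k\,d\nu\le\int g\,d\nu .$$
Hence no set $U_j\cap\{g<0\}$ has positive $\mu$-measure. It follows that $a=\infty$ and $g=0$ almost everywhere. After removing a $\mu$-null set from the sets $U_j$, we obtain
$$\liminf_{k\to\infty}\int g_k\,d\nu=0\qquad\text{for all }\nu\in B_0.\tag{5.2}$$

*Step 2.* By the choice of $a_k$, the set $\{g_k<-\frac12\}$ has positive $\mu$-measure. So there is a probability measure $\nu_k\in B_0$ with $\int g_k\,d\nu_k\le-\frac12$.

Put $\varepsilon_1=1$. Given $\varepsilon_i$ and $k_1,\dots,k_{i-1}$, use (5.2) and $a_k\to\infty$ to choose $k_i>k_{i-1}$ such that
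$$a_{k_i}\varepsilon_i\ge4,\qquad \sum_{l<i}\varepsilon_l\int g_{k_i}\,d\nu_{k_l}\le\frac{\varepsilon_i}8 .$$
Then put $\varepsilon_{i+1}=\varepsilon_i/(16\max_T|g_{k_i}|)\le\varepsilon_i/16$.

The measure $\nu=\sum_l\varepsilon_l\nu_{k_l}$ belongs to $B$. Since $\sum_{l>i}\varepsilon_l\le2\varepsilon_{i+1}$, the terms with $l>i$ contribute at most $\varepsilon_i/8$ to $\int g_{k_i}\,d\nu$. Therefore
$$\int y_{k_i}\,d\nu\le a_{k_i}\varepsilon_i\left(\tfrac18-\tfrac12+\tfrac18\right)\le-1$$
for all $i$, contradicting (5.1). ∎

This yields an automatic semicontinuity result in the general setting of Section 2.

**Corollary 2.** *Let $f:X_\partial\to Y$ be arbitrary, and let $T\subset K$ be norm compact. If $K_f$ contains all countable convex combinations of points of $T$, then it contains the closed convex hull of $T$.*

*Proof.* The discrete measures on $T$ form a band with no non-empty null set. For any test passed by $K_f$, apply Lemma 4 to the functions $t\mapsto\langle y_k-y,t\rangle$. It shows that the barycentre of every probability measure on $T$ passes the test. These barycentres form the closed convex hull of $T$, and Lemma 1 completes the proof. ∎

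For the last result, let $V=H^{-1}(\mathbb T)$ and $Y=H^1(\mathbb T)\subset C(\mathbb T)$. Let $K$ be the cone of all measures, so that $\Lambda$ is the cone of non-negative functions. On $K$ the norm is equivalent to the total mass, so $K$ is normal. Families of compact sets carry the Hausdorff metric.

**Theorem 3.** *Let $B$ be a band of measures on $\mathbb T$.*

*(a) $B=K_f$ for some mapping on a compact Hausdorff space if and only if $B=\mathcal N^\perp$ for some family $\mathcal N$. In this case $f$ can be chosen as in Theorem 1(iv).*

*(b) $B=K_f$ for some mapping that is bounded below on a compact metrizable space if and only if $B=\mathcal N^\perp$ for some analytic family $\mathcal N$.*

*Proof. Step 1: part (a).* Let $B=K_f$. By Lemmas 1 and 4, every measure outside $B$ charges a compact $B$-null set. This proves necessity.

Conversely, for $N\in\mathcal N$ consider the positive test $y=1$, $y_k=\min\{1,k\operatorname{dist}(\cdot,N)\}$. A measure passes it exactly when it vanishes on $N$. Theorem 1 applies.

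*Step 2: necessity in (b).* Let $T_0$ be the closure of the union of the supports of the members of $B$. A function that annihilates $B$ vanishes on $T_0$, because $B$ is closed under restriction. Hence $F(x)=f(x)|_{T_0}$ depends only on the class of $f(x)$ modulo the annihilator of $B$, and depends on it continuously.

The function $f_\lambda$ is Borel for every $\lambda$ in the closed span of $B$. So this class is a weakly Borel, and hence Borel, function of $x$ with values in a separable Hilbert space. Thus $F:X_\partial\to C(T_0)$ is Borel.

Let $\mathcal N$ consist of the compact sets disjoint from $T_0$, together with the compact sets $N\subset T_0$ for which there are $x_k\to x$ in $X_\partial$ and $\delta>0$ such that
$$\max_N\ \frac1n\sum_{k=1}^n\bigl(F(x_k)-F(x)\bigr)\le-\delta\qquad\text{for all large }n.\tag{5.3}$$
This family is a projection of a Borel set, so it is analytic. If $\nu\in B$, then $\nu|_N\in K_f$, and (5.3) forces $\nu(N)=0$. Hence $B\subset\mathcal N^\perp$.

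Now let $\mu\notin B$. If $\mu$ is not carried by $T_0$, then $\mu\notin\mathcal N^\perp$. Otherwise there are $x_k\to x$ and $\eta>0$ with $\int(F(x_k)-F(x))\,d\mu\le-\eta$. The integrands have a common lower bound, so they are bounded in $L^1(\mu)$. By the theorems of Komlós and Fatou, the means of a subsequence converge almost everywhere to a function with negative integral. Egorov's theorem and inner regularity then give a compact $N$ satisfying (5.3) with $\mu(N)>0$. Thus $B=\mathcal N^\perp$.

*Step 3: sufficiency in (b).* If $\mathcal N$ is empty, take $f=0$. Otherwise write $\mathcal N=\{N_\alpha:\alpha\in\mathbb N^{\mathbb N}\}$, with $N_\alpha$ depending continuously on $\alpha$.

We use the standard identification of the Cantor set $X_\partial=\{0,1\}^{\mathbb N}$ with the set of all finite and infinite sequences of positive integers, obtained by recording the lengths of successive blocks $0\cdots01$. For finite $s$, the set $[s]$ of extensions of $s$ is an open neighbourhood of $s$. For infinite $\alpha$, the sets $[\alpha|n]$ form a neighbourhood base at $\alpha$.

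Let $N_s$ be the closure of the union of the sets $N_\alpha$ with $\alpha\in[s]$, and let $|s|$ be the length of $s$. Define
$$f(s)=\min\{1,|s|\operatorname{dist}(\cdot,N_s)\},\qquad f(\alpha)=1 .$$
Then $f\ge f(s)\ge0$ on $[s]$. So every $f_\mu$ is lower semicontinuous at each finite $s$. At an infinite $\alpha$,
$$\liminf_{x\to\alpha}f_\mu(x)=\lim_{n\to\infty}f_\mu(\alpha|n)=f_\mu(\alpha)-\mu(N_\alpha).$$
Therefore $K_f=\mathcal N^\perp$. ∎

*Example 6.* The band of discrete measures is closed under limits from below, since such limits converge in total variation. By Theorem 3(a), it is not the cone of semicontinuity of any mapping on a compact Hausdorff space. The same holds for the band of singular measures.

*Example 7.* The measures whose Fourier coefficients tend to zero form a band (see [6]). It is defined by the single test with $y=0$ and $\{y_k\}$ listing $\pm\cos nt$, $\pm\sin nt$. Lemma 2 and Theorem 3(a) recover Lyons' result [9] that this band is determined by its null sets.

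*Example 8.* Let $S\subset\mathbb T$ be analytic but not Borel, and let $\mathcal N=\{\{t\}:t\in S\}$. Theorem 3(b) gives a mapping from the Cantor set into $\Lambda$ such that $\delta_t\in K_f$ exactly when $t\notin S$. Since $t\mapsto\delta_t$ is continuous into $V$, the cone $K_f$ is not Borel. Thus Proposition 1 fails in infinite dimensions, even for Hilbert objective spaces.
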